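\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}

\title{\bf Characteristic Polynomials of Complex Random Matrices\\
in an Adapted Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Akemann and Vernizzi for the average
of a product of $K$ characteristic polynomials and $L$ conjugate ones. The
setting is theirs: the $N$ eigenvalues have joint density proportional to the
squared modulus of the Vandermonde determinant times a factorized non-negative
weight for which the orthogonal polynomials exist. After multiplication by
Vandermonde factors, both sides of the formula are visibly invariant under a
unitary rotation of the first $N+L$ orthonormal polynomials, where $K\geq L$.
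We rotate so that $N$ of them vanish at the arguments of the conjugate factors.
Each side then becomes the same product of two determinants. The argument is
self-contained, needs no induction, and treats all $K\geq L\geq0$ at once.
\end{abstract}

\section{Introduction}

Averages of characteristic polynomials are among the basic quantities of random
matrix theory. They represent orthogonal polynomials and their kernels,
partition functions with quark masses, and Coulomb gases with inserted charges.
For unitarily invariant hermitian ensembles, the average of a product is a
determinant of orthogonal polynomials \cite{BH} or of kernels \cite{SF}, see
also \cite{BDS}. Akemann and Vernizzi \cite{AV} found the formula for complex
eigenvalues, in which $K$ characteristic polynomials and $L$ conjugate ones
give a determinant containing both kinds of entries. It remains in active use
\cite{AAKP,LW}.

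Several derivations are available. The original one \cite{AV} treats $K=L$ by
applying Dyson's integration theorem \cite{Dyson} $N$ times, and continues by
induction on $K-L$. Berg\`ere \cite{Ber} obtained the formula by constructing
the biorthogonal polynomials of the deformed weight. He also computed the
average by Laplace expansion. This gives a sum over products of minors, which a
Cauchy--Binet type identity turns back into a determinant. For real eigenvalues
and $K=L$, Rosengren \cite{Ros} gave a conceptual proof using the Hodge star and
the reproducing kernel of an exterior power. Finally, the extension of
Andr\'eief's identity due to Kieburg and Guhr \cite{KG} (restated in
\cite[Appendix B]{ACK}) converts the average into a bordered determinant of size
$N+K+L$, from which the formula follows by taking a Schur complement. The
Laplace and Andr\'eief routes are the shortest we know. Each of them passes
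through a larger intermediate expression, and needs one determinant identity to
produce it and a second one to reduce it.

Our purpose is to show that this intermediate stage can be omitted. The proofs
just listed keep the polynomials ordered by degree. We give up this ordering,
and take instead an orthonormal basis in which $N$ members vanish at the $L$
conjugate arguments. In that basis the conjugate factors split off from the
integral as a constant, and what remains is the familiar integral for $L=0$.
Apart from the Vandermonde determinant, we use only that a determinant is
alternating, multilinear and multiplicative, and that it factorizes for block
triangular matrices.

The ingredients are not new. Merging the characteristic polynomials into a
larger Vandermonde determinant is also the first step in \cite{AV}. Our final
integration is the classical row-by-row argument behind the formulas of Heine
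and Andr\'eief, see \cite{For}. The unitary invariance of a Slater determinant
is standard. The subspace of functions vanishing at given points describes the
Palm measures of a projection determinantal process \cite{ST}, and underlies the
sampling algorithm of Hough, Krishnapur, Peres and Vir\'ag
\cite[Algorithm 18]{HKPV}, which is the closest precedent for our choice of
basis. Lahiry and Wolfs \cite{LW} use such subspaces to rewrite the confluent
form of the formula, taking the formula itself as input. Our contribution is the
observation that this choice of basis proves it, for independent arguments and
for all $K\geq L$. We have not found this argument in the literature.

Section \ref{main} contains the definitions, the Theorem and its complete proof.
In Section \ref{appl} we explain what the adapted basis means, and show that the
argument also works for complex weights that admit biorthogonal polynomials.

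\section{Products of characteristic polynomials}\label{main}

Let $\mu$ be a positive measure on $\mathbb{C}$ with finite moments and infinite
support. These are the conditions under which monic orthogonal polynomials
$\tilde P_k$ of every degree $k$ exist,
\begin{equation}
\int d\mu\ \tilde P_k\,\overline{\tilde P_l}=h_k\,\delta_{kl}\ ,\qquad h_k>0\ .
\end{equation}
The case considered in \cite{AV} is $d\mu=w(z,\bar z)\,d^2z$ on a domain $D$;
weights on a curve or on the real line are included as well. We denote the
orthonormal polynomials and their kernel by
\begin{equation}
P_k=h_k^{-1/2}\tilde P_k\ ,\qquad
\kappa_n(v,\bar u)=\sum_{k=0}^{n-1}P_k(v)\overline{P_k(u)}\ .
\end{equation}
As in \cite{AV}, we assume that the eigenvalues $z=(z_1,\ldots,z_N)$ of the
random $N\times N$ matrix $J$ have the joint distribution
\begin{equation}
\frac{1}{\Z_N}\,|\Delta_N(z)|^2\,d\mu^N(z)\ ,\qquad
\Delta_N(z)=\prod_{i>j}(z_i-z_j)\ ,\qquad
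d\mu^N(z)=\prod_{i=1}^N d\mu(z_i)\ ,
\label{jpdf}
\end{equation}
where $\Z_N$ is the normalization constant. Averages are written
$\langle\,\cdot\,\rangle_N$. Since $\det[v-J]=\prod_i(v-z_i)$ and
$\det[\bar u-J^\dagger]=\prod_i(\bar u-\bar z_i)$, nothing about $J$ matters
beyond (\ref{jpdf}). Empty products and empty determinants equal $1$.

\bigskip\noindent
\underline{\sc Theorem} (Akemann and Vernizzi \cite[eq.~(2.11)]{AV}):
{\it Assume (\ref{jpdf}) with $\mu$ as above, and let $K\geq L\geq0$. For
distinct $v_1,\ldots,v_K\in\mathbb{C}$ and distinct
$u_1,\ldots,u_L\in\mathbb{C}$,
\begin{equation}
\left\langle\prod_{l=1}^K\det[v_l-J]\prod_{m=1}^L\det[\bar u_m-J^\dagger]
\right\rangle_N
=\frac{\prod_{i=N}^{N+K-1}h_i^{1/2}\ \prod_{j=N}^{N+L-1}h_j^{1/2}}
{\Delta_K(v)\,\Delta_L(\bar u)}\ \det\B\ ,
\label{Th}
\end{equation}
where $\B$ is the $K\times K$ matrix with entries}
\begin{equation}
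\B_{lm}=\begin{cases}
\kappa_{N+L}(v_l,\bar u_m)\ , & m\leq L\ ,\\
P_{N+m-1}(v_l)\ , & m>L\ .
\end{cases}
\end{equation}

\bigskip
The case $K<L$ follows by complex conjugation. Distinctness is needed only to
divide by $\Delta_K(v)\Delta_L(\bar u)$. With this denominator cleared, the
proof applies to all values of the arguments.

\bigskip\noindent
\underline{\sc Proof}:
For a list $x=(x_1,\ldots,x_n)$ of any length put
$\Phi(x)=\det_{1\leq i,j\leq n}[P_{j-1}(x_i)]$, and let $H_n=h_0\cdots h_{n-1}$.
The Vandermonde determinant satisfies
\[
\Delta_n(x)=H_n^{1/2}\,\Phi(x)\ ,\qquad
\Delta_{N+K}(z,v)=\Delta_N(z)\,\Delta_K(v)\prod_{i,l}(v_l-z_i)\ .
\]
Hence the average in (\ref{Th}), multiplied by
$\Z_N\Delta_K(v)\Delta_L(\bar u)$, equals $(H_{N+K}H_{N+L})^{1/2}$ times the
left hand side of
\begin{equation}
\int d\mu^N(z)\ \Phi(z,v)\,\overline{\Phi(z,u)}\ =\ N!\,\det\B\ .
\label{key}
\end{equation}
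It suffices to prove (\ref{key}), since its case $K=L=0$ supplies the
normalization $\Z_N=N!\,H_N$.

\medskip
{\it Choice of basis.} The polynomials of degree less than $N+L$ form a space of
dimension $N+L$, so those vanishing at $u_1,\ldots,u_L$ form a subspace of
dimension at least $N$. The space therefore has an orthonormal basis
$Q_0,\ldots,Q_{N+L-1}$ with
\begin{equation}
Q_j(u_m)=0\qquad\text{for all }j<N\text{ and }m\leq L\ .
\label{vanish}
\end{equation}
Put $Q_j=P_j$ for $j\geq N+L$, so that the whole sequence is orthonormal.
Replacing the $P_j$ by the $Q_j$ changes neither side of (\ref{key}). Indeed,
$(Q_0,\ldots,Q_{N+L-1})=(P_0,\ldots,P_{N+L-1})\,U$ with $U$ unitary. Both
$\Phi(z,v)$ and $\Phi(z,u)$ are multiplied by $\det U$, because $K\geq L$, and
$|\det U|^2=1$. The kernel $\kappa_{N+L}$ is unchanged because $UU^\dagger=1$,
and the other columns of $\B$ are not touched. From now on $\Phi$ and $\B$ are
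formed with the $Q_j$.

\medskip
{\it Evaluation.} Let $V=[Q_{N+j-1}(v_l)]_{l,j=1}^K$ and
$W=[Q_{N+j-1}(u_m)]_{m,j=1}^L$. By (\ref{vanish}), the first $N$ terms of
$\kappa_{N+L}(v_l,\bar u_m)$ vanish, and so does the lower left $L\times N$
block of the matrix in $\Phi(z,u)$. Thus
\begin{equation}
\B=V\begin{pmatrix}W^\dagger&0\\0&1_{K-L}\end{pmatrix}\ ,\qquad
\Phi(z,u)=\Phi(z)\,\det W\ .
\label{factor}
\end{equation}
Both sides of (\ref{key}) now contain the factor $\overline{\det W}$, and it
remains to see that
\begin{equation}
\int d\mu^N(z)\ \Phi(z,v)\,\overline{\Phi(z)}
=N!\int d\mu^N(z)\ \Phi(z,v)\prod_{i=1}^N\overline{Q_{i-1}(z_i)}
=N!\,\det\begin{pmatrix}1_N&0\\ *&V\end{pmatrix}
=N!\,\det V\ .
\label{rows}
\end{equation}
The first equality holds because $\Phi(z,v)$ is antisymmetric in the $z_i$, so
that all $N!$ terms of $\overline{\Phi(z)}$ contribute equally. For the second,
$z_i$ occurs only in row $i$ of $\Phi(z,v)$, and integrating that row against
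$\overline{Q_{i-1}(z_i)}$ turns it into the $i$-th unit row. \hfill$\Box$

\bigskip
Let us compare this with the earlier proofs. In the basis $P_j$, the Laplace
expansion of $\Phi(z,u)$ along its first $N$ rows has $\binom{N+L}{N}$ signed
terms. These have to be matched with terms of $\Phi(z,v)$ and then summed by the
Cauchy--Binet formula. In the basis $Q_j$ only one term is present, and
(\ref{factor}) exhibits it directly. The single integral (\ref{rows}) is the one
that is needed already for $L=0$, where it gives the formula of Br\'ezin and
Hikami \cite{BH}. The entire cost of the conjugate factors is thus to complete
$N$ orthonormal vectors to an orthonormal basis.

The other settings of \cite{AV} need no separate argument. Hermitian matrices
correspond to a measure $\mu$ on the real line. The chiral model, with
$|\Delta_N(z^2)|^2$ in place of $|\Delta_N(z)|^2$, is the Theorem for the image
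of $\mu$ under $z\mapsto z^2$.

\section{Applications}\label{appl}

The two results of this Section are known in substance \cite{AV,Ber} and are not
used above. We include them to illustrate the choice of basis.

We first identify the polynomials in (\ref{vanish}). Let the $u_m$ be distinct
and put $r(z)=\prod_{m=1}^L(z-u_m)$. Then $Q_0/r,\ldots,Q_{N-1}/r$ are
polynomials of degree less than $N$, orthonormal for the deformed measure
$|r|^2d\mu$. The kernel $\kappa_N^{(L)}$ of this measure therefore satisfies
\begin{equation}
r(x)\,\overline{r(y)}\ \kappa_N^{(L)}(x,\bar y)
=\sum_{j=0}^{N-1}Q_j(x)\overline{Q_j(y)}
=\frac{\det\begin{pmatrix}
\kappa_{N+L}(x,\bar y)&\kappa_{N+L}(x,\bar u_m)\\
\kappa_{N+L}(u_l,\bar y)&\kappa_{N+L}(u_l,\bar u_m)
\end{pmatrix}}{\det[\kappa_{N+L}(u_l,\bar u_m)]}\ ,
\label{deformed}
\end{equation}
with $l,m=1,\ldots,L$. To obtain the second equality, expand each kernel in the
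numerator in the basis $Q_j$. The terms with $j\geq N$ form a matrix of size
$L+1$ and rank at most $L$, whose determinant is zero. The terms with $j<N$
contribute only to the upper left entry, by (\ref{vanish}), and the cofactor of
that entry is the denominator. The denominator equals $|\det W|^2$. It is
non-zero by (\ref{factor}), since $\Phi(z,u)\neq0$ whenever its $N+L$ arguments
are distinct. Eq.~(\ref{deformed}) is the Christoffel formula for the kernel in
the complex plane.

Next, the proof does not depend on positivity. Let $\mu$ be a complex measure
with finite absolute moments, and define averages by (\ref{jpdf}) as before.
Suppose that there are monic polynomials $p_k$ and $\tilde q_k$ of degree $k$
with $\int d\mu\ p_k\overline{\tilde q_l}=h_k\delta_{kl}$ and $h_k\neq0$, for
$k,l<N+K$. Put $q_k=\tilde q_k/\bar h_k$, and use the $p_k$ in $\Phi(z,v)$ and
the $q_k$ in $\Phi(z,u)$. On the first $N+L$ members of the two families make
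the substitution
\[
q\to q\,S\ ,\qquad p\to p\,(S^\dagger)^{-1}\ ,
\]
where the invertible matrix $S$ is chosen so that the first $N$ of the new $q_k$
vanish at all $u_m$. This preserves biorthonormality, the kernel
$\sum_{k<N+L}p_k(v)\overline{q_k(u)}$ and the product
$\Phi(z,v)\overline{\Phi(z,u)}$. Eqs.~(\ref{factor}) and (\ref{rows}) then hold
with $V$ formed from the new $p_k$, and with $W$, $\Phi(z)$ and the conjugated
factors formed from the new $q_k$. We obtain (\ref{Th}) with this kernel in the
first $L$ columns of $\B$, with $p_{N+m-1}(v_l)$ in the remaining ones, and with
$\prod_{j=N}^{N+L-1}h_j$ in place of the two products of norms.

\section{Conclusions}

We have proved the theorem of Akemann and Vernizzi, under its original
assumptions and for all $N$, $K$ and $L$, by one change of orthonormal basis and
one elementary integration. The proof also accounts for the mixed form of the
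answer. The first $N+L$ polynomials can be rotated freely, and they enter $\B$
through their rotation invariant kernel. The remaining $K-L$ polynomials take no
part in the rotation and enter individually. Ratios of characteristic
polynomials, for which we refer to \cite{AP}, have not been considered here.

\end{document}
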